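\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{statement}{Statement}
\newtheorem{fact}{Fact}
\newcommand{\In}{{\rm In}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\sz}[1]{\|#1\|}
\newcommand{\cs}[2]{\|#1:#2\|}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}

\title{How Many Nonlinear Nodes Does It Take\\ to Beat Linear Network Coding?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear network codes are known to fall short of capacity.
In this work we ask how many nodes, counting sources and terminals, must operate nonlinearly before any rate is gained.
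For acyclic networks of noiseless links, the answer is four.
If a code with error probability at most $1/4$ is linear over a finite field at all but three nodes, then its rates are approached by longer zero-error linear codes over that field.
We obtain this by a reduction to a theorem of Yao and Jafar.
Our central result is that a fourth nonlinear node can multiply the rate by an arbitrarily large factor.
For every $m\ge2$ we construct a network in which a zero-error code, linear over a prime field at all but four nodes, gives every source rate $1$.
No linear code over any finite field gives every source rate $40/m$ with error probability below $1/2$, and neither does any code whose local encoding functions are homomorphisms of finite Abelian groups.
The network and the prime grow with $m$.
\end{abstract}

\section{Introduction}

The {\em insufficiency of linear network coding} (see, for example, \cite{DFZ,CG,CZ,BKL,Lovett}) is the fact that some networks support rates that no linear code can approach.
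(Section~\ref{sec:model} defines the terms used here.)
The first example is due to Dougherty, Freiling and Zeger \cite{DFZ}.
Chan and Grant \cite{CG} show that Abelian group codes are insufficient as well.
The ratio between nonlinear and linear rates is unbounded \cite{BKL,Lovett}, and can be polynomial in the size of the network \cite{BKL}.
These unbounded separations place no limit on the number of nodes that encode or decode nonlinearly.

Wei, Langberg and Effros \cite{WLE19} treat linearity as a {\em local} property of a code.
Extending \cite{JEH}, they show that if one edge carries a group homomorphism of the sources, then deleting that edge costs each source at most the capacity of the edge, whatever the other edges carry.
They then revisit the codes of \cite{DFZ,CG,CZ} and move the nonlinear operations away from any prescribed edge.
Thus the nonlinearity of a code has a location, and the location can change.

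In this work, we ask how small that location can be: {\em How many nodes must be nonlinear for a code to beat every linear code, and how much can so few nodes gain?}
The number of nodes that must code rather than forward is studied in \cite{LSB}.
We are not aware of earlier work on the number of nodes that must be nonlinear.
We show that three nonlinear nodes gain nothing and that the gain from four is unbounded.

The paper proceeds as follows.
Section~\ref{sec:model} contains the model.
In Theorem~\ref{thm:three} of Section~\ref{sec:three}, we linearize any code that has at most three nonlinear nodes and error probability at most $1/4$, at an arbitrarily small cost in rate.
The same argument gives edge removal for such codes with {\em no} assumption on the function carried by the removed edge, which complements \cite{WLE19}.
The proof is a short reduction to the three-user linear computation broadcast problem, solved by Yao and Jafar \cite{YJ}.

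In Section~\ref{sec:four}, we state our main result, Theorem~\ref{thm:four}, and construct its network and code.
The four nonlinear nodes observe $a$, $b$, $a+b$ and $a+\lambda b$ modulo a large prime.
Each reads the base-$\lambda$ digits of its observation as a polynomial and differentiates it, with short hints correcting for carries.
The same four linear forms appear in work of Sun \cite{Sun} on distributed computation, where additive codes beat $\F_9$-linear codes by a constant factor.
Large coefficients modulo a large prime are exploited in a related way by Manners \cite{Manners} in additive combinatorics.

In Section~\ref{sec:converse}, we bound the rate of linear codes, and of all codes built from homomorphisms of Abelian groups, on this network.
This is the main difficulty.
A competing code may redesign every node and, since its rate is low, has a great deal of room on every edge.
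Our main tool is a form of linearity testing in which values are known only up to a subgroup of bounded size (Lemma~\ref{lem:slopes}).
The resulting gap grows slowly with the size of the network, and we do not improve on \cite{BKL} in that respect.
What is new is that an unbounded gap is obtained with a fixed, and least possible, number of nonlinear nodes.

Section~\ref{sec:conc} concludes.
The proofs of three lemmas are deferred to the Appendix.

\section{Model and definitions}\label{sec:model}

We write $[k]=\{1,\dots,k\}$.
Logarithms are in base $2$ unless indicated.
We follow the model of \cite{WLE19}.
An instance $\I$ consists of a finite directed acyclic graph with edge set $\mathcal{E}$ and capacities $R_e>0$, a set $\mathcal{S}$ of sources with no incoming edges, and a set of terminals with no outgoing edges.
Each terminal demands some of the sources.

A code of blocklength $n$ and rate vector $\mathbf{R}=(R_s)_{s\in\mathcal{S}}$ has finite alphabets with $|\mathcal{X}_s|\ge2^{nR_s}$ for $s\in\mathcal{S}$ and $|\mathcal{X}_e|\le2^{nR_e}$ for $e\in\mathcal{E}$.
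Source messages are independent and uniform.
The message on an edge is a {\em local encoding function} of the messages entering its tail, or of the source message if the tail is a source.
Each terminal applies a {\em decoding function} to the messages entering it.
The {\em error probability} is the probability that some terminal fails to output its demand.
We allow any real $n>0$, since repetition gives integer blocklengths at an arbitrarily small loss in rate.

\begin{definition}[Nonlinear nodes]
A code is \emph{over $\F_q$} if all its alphabets are vector spaces over $\F_q$.
In such a code, a node is \emph{linear} if the local encoding functions of its outgoing edges are $\F_q$-linear or, for a terminal, if its decoding function is $\F_q$-linear.
All other nodes are \emph{nonlinear}.
The code is \emph{linear} if it has no nonlinear nodes.
\end{definition}

\begin{definition}[Additive codes]
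A code is \emph{additive} if every alphabet is a finite Abelian group and every local encoding function is a homomorphism on the product of its input alphabets.
The decoding functions are arbitrary.
\end{definition}

Additive codes are built from the local Abelian coordinate-wise linear functions of \cite{WLE20}, with one group structure per alphabet.
They include vector linear codes over all finite fields, linear codes over finite rings and modules, and time sharing among these.

Let $C_k(\I)$ be the supremum of all $R$ for which some code over some finite field has at most $k$ nonlinear nodes, rate $R$ for every source, and error probability at most $1/4$.
Our results hold equally if zero error is required in this definition.

\begin{statement}[$k$-node linearization statement]\label{st:lin}
For every instance $\I$, $C_k(\I)=C_0(\I)$.
\end{statement}

\section{Codes with three nonlinear nodes}\label{sec:three}

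Roughly speaking, the linear nodes of a code confine its transcripts to a vector space, and each nonlinear node asks only that one linear function of the transcript determine another.
Constraints of this kind also arise in the following broadcast problem.

Let $W$ be a finite-dimensional space over $\F_q$, and let $u_j,y_j$, $j\in[3]$, be linear maps on $W$.
We apply them to $W^\ell$ coordinate by coordinate.
A {\em broadcast scheme} of cost $N/\ell$ is a map $\Phi:W^\ell\to\F_q^N$ such that, for every $j$, the pair $(\Phi(w),u_j(w))$ determines $y_j(w)$ on all of $W^\ell$.
Let $\Delta^*$ be the infimum of the costs of broadcast schemes.

\begin{fact}[{Yao and Jafar \cite[Theorem 1 and its achievability proof]{YJ}}]\label{fact:YJ}
The number $2\Delta^*$ is an integer, and $\Delta^*$ is also the infimum of the costs of $\F_q$-linear broadcast schemes.
\end{fact}

\begin{theorem}\label{thm:three}
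Consider a code over $\F_q$ for $\I$ with rate vector $\mathbf{R}$ and error probability at most $1/4$.
Let $\mathcal{E}^*$ be a possibly empty set of edges of total capacity $\delta$.
Suppose that all local encoding and decoding functions are linear, except possibly those of the edges in $\mathcal{E}^*$ and those computed at three or fewer special nodes.
Then, for every $\gamma>0$, the instance obtained by removing $\mathcal{E}^*$ has a zero-error linear code over $\F_q$ in which every source $s$ has rate at least $R_s-\delta-\gamma$.
\end{theorem}

\begin{proof}
Let $k$ be the total dimension of the source alphabets and $k^*$ that of the alphabets of $\mathcal{E}^*$.
In the product of all source and edge alphabets, let $W$ be the subspace defined by the following equations: the edges of $\mathcal{E}^*$ carry $0$; every other edge whose tail is not special obeys its local encoding function; and every terminal that is not special decodes correctly.
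For the $j$th special node, let $u_j$ be the projection of $W$ to its inputs.
Let $y_j$ be the projection to its outgoing edges or, for a terminal, to the sources it demands.
Unused indices $j$ get zero maps.

\emph{1) A large set of transcripts:}
At least $\frac34q^{k-k^*}$ source vectors are decoded correctly and yield one and the same value on $\mathcal{E}^*$.
Take their transcripts, that is, their vectors of source and edge messages, and subtract one of these from all of them.
We obtain $S\subseteq W$ with $|S|>q^{k-k^*-1/2}$ on which each $u_j$ determines $y_j$.

\emph{2) A broadcast scheme:}
We use the standard covering argument (cf.\ \cite{AHLSW}).
Take $\lfloor(|W|/|S|)^\ell\,\ell\ln|W|\rfloor+1$ independent uniform translates of $S^\ell$.
The expected number of points of $W^\ell$ that they miss is less than $1$, so some choice covers $W^\ell$.
On each translate, $u_j$ determines $y_j$.
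Naming a translate that contains $w$ is therefore a broadcast scheme.
Letting $\ell\to\infty$ gives
\[
\Delta^*\le\dim W-\log_q|S|<\dim W-(k-k^*)+\tfrac12.
\]
By Fact~\ref{fact:YJ}, $\Delta^*\le\dim W-(k-k^*)$.

\emph{3) A linear code:}
Fix $\beta>0$.
By Fact~\ref{fact:YJ}, for some $\ell$ there is a linear broadcast scheme whose kernel $L\subseteq W^\ell$ has dimension at least $\ell(k-k^*-\beta)$.
If $w\in L$ and $u_j(w)=0$, then comparing $w$ with $0$ shows that $y_j(w)=0$.
Hence there are linear maps $f_j$, defined on the full input alphabets, with $y_j=f_j\circ u_j$ on $L$.
Let the $j$th special node apply $f_j$, let the edges of $\mathcal{E}^*$ carry $0$, and let all other functions act as before on each of $\ell$ blocks.
Every element of $L$ is a correctly decoded transcript of this linear code.

\emph{4) Source rates:}
As the network is acyclic, a transcript is determined by its source messages.
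So the projection $L'$ of $L$ to the sources has codimension at most $\ell(k^*+\beta)$.
As in \cite{JEH}, restrict source $s$ to $L'\cap\mathcal{X}_s^\ell$, where $\mathcal{X}_s^\ell$ is viewed as a coordinate subspace.
The product of these restrictions lies in $L'$, so the code has zero error.
Each source loses at most $(k^*+\beta)(\log q)/n\le\delta+\beta(\log q)/n$ in rate.
Take $\beta$ small.
\end{proof}

Taking $\mathcal{E}^*=\{e^*\}$ gives edge removal, up to an arbitrarily small loss and a longer blocklength, for an arbitrary function on $e^*$.
Taking $\mathcal{E}^*=\emptyset$ gives the following.

\begin{corollary}\label{cor:three}
Statement~\ref{st:lin} holds for $k\le3$, and $C_0(\I)$ is the supremum of the common rates of zero-error linear codes.
\end{corollary}

\section{Codes with four nonlinear nodes}\label{sec:four}

\begin{theorem}\label{thm:four}
For every integer $m\ge2$ there are a prime $p$ and an instance $\I_m$ with the following properties.
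\begin{enumerate}[label=(\Alph*)]
\item Some zero-error code over $\F_p$ with at most four nonlinear nodes gives every source rate $1$. All sources and terminals are linear in this code.
\item No additive code with error probability less than $1/2$ gives every source rate at least $40/m$.
\end{enumerate}
\end{theorem}

Linear codes are additive, so Corollary~\ref{cor:three} gives $C_3(\I_m)\le40/m$, while $C_4(\I_m)\ge1$.

\begin{corollary}
Statement~\ref{st:lin} holds if and only if $k\le3$.
Moreover, there is no constant $K$ such that $C_4(\I)\le K\,C_3(\I)$ for all $\I$.
\end{corollary}

We prove (A) here and (B) in Section~\ref{sec:converse}.

\subsection{The instance $\I_m$}

Let $\lambda=2^m$.
By Bertrand's postulate, there is a prime $p$ with $\lambda^m<p<2\lambda^m$.
Let $D$ be a multiple of $4m$ that is sufficiently large in terms of $m$, and let $G=\F_p^D$.
Define $\pi_j:G^2\to G$ by
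\begin{align*}
\pi_1(a,b)&=a,&\pi_3(a,b)&=a+b,\\
\pi_2(a,b)&=b,&\pi_4(a,b)&=a+\lambda b.
\end{align*}
We index sources by $v=(a,b)\in G^2$ and groups of terminals by $w=(c,d)\in G^2$.
Put
\[
M(w,v)=\langle d,a\rangle\in\F_p,
\]
where $\langle\cdot,\cdot\rangle$ is the standard bilinear form.
The instance has the following parts.
Capacities that are not specified equal $1$.
\begin{enumerate}
\item There is one source for each $v\in G^2$.
\item For each $j\in[4]$ and $u\in G$ there is a {\em collector} $(j,u)$, with an edge from every source $v$ such that $\pi_j(v)=u$.
\item For each $j\in[4]$ there is a {\em hub} $j$, with an edge from every collector $(j,u)$. An edge of capacity $D$, the $j$th {\em hub edge}, leads from hub $j$ to a {\em processor} $P_j$.
\item For $i\in\{1,2\}$ and $j\in\{3,4\}$ there is a {\em hint edge} from $P_i$ to $P_j$ of capacity $2D/m$.
\item For each $j\in[4]$ and $u\in G$ there is a {\em distributor} $(j,u)$, with an edge from $P_j$.
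\item For each pair with $M(w,v)\ne0$ there is a terminal $(w,v)$ that demands source $v$. It has an edge from each of the four distributors $(j,\pi_j(w))$, and a {\em side edge} from every source $v'\ne v$ with $M(w,v')\ne0$.
\end{enumerate}
The use of orthogonality to define side information is familiar from the study of minrank \cite{Peeters}.

\subsection{Proof of Theorem~\ref{thm:four}(A)}

Let $n=\log p$, and let source $v$ send its message $x_v\in\F_p$ on all its edges.
Put $(\bar a,\bar b)=\sum_vx_v\,v\in G^2$.
Each collector adds its inputs.
Hub $j$ multiplies the symbol from collector $(j,u)$ by the vector $u$ and sums over $u$.
Thus $P_j$ receives $\pi_j(\bar a,\bar b)$.
We show below that each $P_j$ can compute a vector $y_j\in G$ such that
\begin{equation}\label{eq:goal}
y_1+y_3+y_4=0,\qquad y_2+y_3+\lambda y_4=\bar a.
\end{equation}
Processor $P_j$ sends $\langle u,y_j\rangle$ to distributor $(j,u)$, which forwards it.
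Terminal $(w,v)$ adds the four symbols from its distributors.
By \eqref{eq:goal} it obtains
\[
\sum_{j}\langle\pi_j(w),y_j\rangle=\langle d,\bar a\rangle=\sum_{v'}M(w,v')\,x_{v'}.
\]
Using its side edges, it recovers $x_v$ linearly.
All nodes other than the processors are therefore linear.

\emph{Remark:}
Matrices $M_j$ with $y_j=M_j\pi_j(\bar a,\bar b)$ cannot satisfy \eqref{eq:goal}.
The coefficient of $\bar b$ in the first equation gives $M_3+\lambda M_4=0$, and that of $\bar a$ in the second gives $M_3+\lambda M_4=I$.
We need an operation that is nearly additive but does not commute with $\lambda$.

The processors treat the $D$ coordinates separately.
Fix a coordinate, and view the corresponding entries of $\bar a$ and $\bar b$ as integers in $[0,p)$.
Write them as $A(\lambda)$ and $B(\lambda)$, where $A,B\in\mathbb{Z}[\zeta]$ have the base-$\lambda$ digits as coefficients.
Thus $A=\sum_{i=0}^mA_i\zeta^i$ with $0\le A_i<\lambda$ and $A_m\le1$.
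Let
\[
A_{\rm lo}=\sum_{i=0}^{m-2}\bigl(A_i\bmod\tfrac{\lambda}{2}\bigr)\zeta^i,\qquad A_{\rm hi}=A-A_{\rm lo},
\]
and split $B$ in the same way.

Processor $P_1$ sends $A_{\rm hi}$ on its hint edges, and $P_2$ sends $B_{\rm hi}$.
Each of these is described by $(m-1)+m+1=2m$ bits.
As $p>2^{m^2}$, the hints for all $D$ coordinates fit in $\F_p^{2D/m}$.

The polynomials $A_{\rm lo}+B_{\rm lo}$ and $A_{\rm lo}+\zeta B_{\rm lo}$ have degree less than $m$ and coefficients in $[0,\lambda)$.
Since $\lambda^m<p$, each is determined by its value at $\lambda$ modulo $p$.
Processors $P_3$ and $P_4$ obtain these respective values by subtracting the contribution of the hints from their inputs.
Hence $P_3$ learns the polynomial $U=A+B$, and $P_4$ learns the polynomial $V=A+\zeta B$.

With primes denoting derivatives, the processors evaluate the following polynomials at $\zeta=\lambda$ and reduce modulo $p$:
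\begin{align*}
y_1&=-(\zeta-1)A'-A,& y_3&=\zeta U'+U,\\
y_2&=(\zeta-1)(\zeta B'+B),& y_4&=-V'.
\end{align*}
Since $V'=A'+\zeta B'+B$, we have
\begin{align*}
y_3+y_4&=(\zeta-1)A'+A=-y_1,\\
y_3+\zeta y_4&=A-(\zeta-1)(\zeta B'+B)=A-y_2.
\end{align*}
This gives \eqref{eq:goal} and proves (A).\qed

\section{Additive codes on $\I_m$}\label{sec:converse}

We show that the obstruction in the remark above persists for every additive code.
Decoding forces the map from sources to terminals to have rank proportional to $DR$, where $R$ is the rate.
The collectors and distributors force essentially all of this rank to be paid for by the hint edges.

\subsection{Confined families of homomorphisms}

Fix a blocklength $n$.
All groups below, other than $\mathbb{Q}/\mathbb{Z}$, are finite and Abelian.
The {\em size} of a group $Y$ is $\sz{Y}=\frac1n\log|Y|$.
For subgroups $A,B$ of a common group, put
\[
\cs{A}{B}=\sz{A}-\sz{A\cap B}=\sz{A+B}-\sz{B}.
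\]
For vector spaces, this is the normalized dimension of $A$ modulo $B$.
It is nondecreasing in $A$ and nonincreasing in $B$, and
\begin{equation}\label{eq:tri}
\begin{aligned}
\cs{A}{C}&\le\cs{A}{B}+\cs{B}{C},\\
\cs{A}{B\cap C}&\le\cs{A}{B}+\cs{A}{C}.
\end{aligned}
\end{equation}

\begin{definition}[Confinement]\label{def:conf}
Let $\xi$ be uniform on a finite set, let $\alpha$ be a function of $\xi$, and let $f_\xi:X_\xi\to Y$ be homomorphisms into a common group.
We write $f\prec_\eta\alpha$ if there is a \emph{list} of subgroups $L(u)\subseteq Y$, one for each value $u$ of $\alpha$, with
\[
\E\sz{L(\alpha)}=O(1),\qquad\E\cs{\im f_\xi}{L(\alpha)}\le\eta.
\]
We write $f\prec_\eta\emptyset$ when $\alpha$ is constant.
\end{definition}

The second condition says that $f_\xi$ maps a subgroup $X'_\xi$ into $L(\alpha)$, where $\E\cs{X_\xi}{X'_\xi}\le\eta$.
Confinement is preserved when we restrict the domains, pass to a quotient of $Y$, or replace $\alpha$ by a variable that determines it.
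Suppose that $f\prec_\eta\alpha$ and $g\prec_{\eta'}\beta$ have the same domains.
Adding the lists shows that every integer combination $h$ of $f$ and $g$ satisfies $h\prec_{\eta+\eta'}(\alpha,\beta)$.

In the next two lemmas, the bound $O(1)$ in the conclusion depends only on the bounds in the hypotheses and on $\sigma$ and $\mu$.
In our application every such bound depends only on $m$, and never on $D$, $n$ or the code.
Both lemmas are proved in the Appendix.

\begin{lemma}\label{lem:meet}
Let $f\prec_\eta\alpha$ and $f\prec_{\eta'}\beta$.
Let $\gamma$ be a function of $\xi$ given which $\alpha$ and $\beta$ are conditionally independent.
Then $f\prec_{\eta+\eta'+\sigma}\gamma$ for every $\sigma>0$.
\end{lemma}

\begin{lemma}\label{lem:slopes}
Let $(a,b)$ be uniform on $G^2$, and let $f_{a,b},g_{a,b}:X_{a,b}\to Y$ satisfy
\[
f\prec_0a,\qquad g\prec_0b,\qquad f+g\prec_0a+b.
\]
Then $f+\mu g\prec_\sigma a+\mu b$ for every integer $\mu\ge1$ and every $\sigma>0$.
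\end{lemma}

\subsection{The transfer form of a code}

Let $R=40/m$.
Suppose that an additive code for $\I_m$ has error probability less than $1/2$ and gives every source rate at least $R$.
Write $X_v$ for the alphabet of source $v$ and $X=\bigoplus_vX_v$.

For a group $Y$, let $\widehat Y={\rm Hom}(Y,\mathbb{Q}/\mathbb{Z})$ be its character group.
A {\em form} is a biadditive map $B:Z\times X\to\mathbb{Q}/\mathbb{Z}$.
For subgroups $Z'\subseteq Z$ and $X'\subseteq X$, let $\rk B(Z',X')$ be the size of the image of the induced map $X'\to\widehat{Z'}$.
By duality, this is also the size of the image of $Z'\to\widehat{X'}$.
Shrinking $X'$ to a subgroup $X''$ lowers the rank by at most $\cs{X'}{X''}$, and likewise for $Z'$.

Let $Y_{j,u}$ be the alphabet of the edge entering distributor $(j,u)$.
Since $P_j$ applies a homomorphism, the message on this edge is $\psi_{j,u}(x)+\chi_{j,u}(x)$.
Here $\psi_{j,u}:X\to Y_{j,u}$ is the contribution of the $j$th hub edge, and $\chi_{j,u}$ is that of the hint edges entering $P_j$, if any.
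Let $Z_w=\bigoplus_{j}\widehat Y_{j,\pi_j(w)}$, and let $Z=\bigoplus_wZ_w$ be the external direct sum.
Define forms on $Z\times X$ by setting, for $z=(z_1,\dots,z_4)\in Z_w$,
\begin{align*}
T_j(z,x)&=z_j\bigl(\psi_{j,\pi_j(w)}(x)\bigr),\qquad j\in[4],\\
T_0(z,x)&=\textstyle\sum_jz_j\bigl(\chi_{j,\pi_j(w)}(x)\bigr),\\
T&=T_0+T_1+T_2+T_3+T_4.
\end{align*}
Now replace each $Z_w$ by its subgroup of those $z$ for which $T(z,X_v)=0$ whenever $M(w,v)=0$.

The {\em columns} of a form are the induced maps $X_v\to\widehat Z$, indexed by uniform $v=(a,b)$.
Its {\em rows} are the maps $Z_w\to\widehat X$, indexed by uniform $w=(c,d)$.
We use only the following three properties of the code.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item $\rk T(Z,X)\le4D$ and $\rk T_0(Z,X)\le8D/m$.
\item For $j\in[4]$, the columns of $T_j$ satisfy $T_j\prec_0\pi_j(v)$, and its rows satisfy $T_j\prec_0\pi_j(w)$.
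\item $T(Z_w,X_v)=0$ if $M(w,v)=0$, and $\rk T(Z_w,X_v)\ge R$ otherwise.
\end{enumerate}

For (F1), $T$ depends on $x$ only through the four hub edges, and $T_0$ only through the four hint edges.

For (F2), fix $u\in G$.
If $x$ is supported on $\{v:\pi_j(v)=u\}$, then $T_j(\cdot,x)$ depends only on the output of collector $(j,u)$.
If $\pi_j(w)=u$ and $z\in Z_w$, then $T_j(z,\cdot)$ is a character of $Y_{j,u}$ composed with $\psi_{j,u}$.
In both cases we get a list of subgroups of size at most $1$.

For (F3), let $M(w,v)\ne0$.
The input of terminal $(w,v)$ is a homomorphism of $x$, and $x_v=0$ on its kernel.
Indeed, otherwise $x_v$ would be uniform on at least two values given any input, and the error probability would be at least $1/2$.
Now restrict to the subgroup of those $x$ supported on $\{v\}\cup\{v':M(w,v')=0\}$.
There the side edges carry $0$, so $x_v$ is a homomorphic image of the messages entering the four distributors.
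A character of a subgroup extends to the whole group.
Hence every character of $X_v$, viewed as a function of $x$ on our subgroup, equals $T(z,\cdot)$ for some $z\in Z_w$.
So $\rk T(Z_w,X_v)=\sz{X_v}\ge R$.

A {\em pruning} is a choice of subgroups $X'_v\subseteq X_v$ and $Z'_w\subseteq Z_w$.
We write $X'$ and $Z'$ for their direct sums.
Its {\em cost} is
\[
\E_v\cs{X_v}{X'_v}+\E_w\cs{Z_w}{Z'_w}.
\]
Costs add under repeated pruning, and pruning preserves (F1) and (F2).

\begin{lemma}\label{lem:rank}
Every pruning of cost at most $R/3$ satisfies $\rk T(Z',X')\ge DR/2$.
\end{lemma}

\begin{proof}
Let $a_1,\dots,a_D$ be a uniformly random basis of $G$, with dual basis $d_1,\dots,d_D$.
Let $v_i=(a_i,b_i)$ and $w_i=(c_i,d_i)$, where the $b_i$ and $c_i$ are independent and uniform.
By (F3), $T$ is block diagonal on these indices.
Thus
\[
\rk T(Z',X')\ge\sum_{i}\bigl(R-\cs{X_{v_i}}{X'_{v_i}}-\cs{Z_{w_i}}{Z'_{w_i}}\bigr).
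\]
Each $v_i$ and each $w_i$ is uniform on a subset of $G^2$ of density $1-1/|G|\ge2/3$.
So each term has expectation at least $R-\frac32\cdot\frac R3=R/2$.
\end{proof}

The entry $M(w,v)$ depends only on $d$ and $a$.
The next lemma, proved in the Appendix, says that $T$ inherits a weak form of this property.

\begin{lemma}\label{lem:prune}
There is a pruning of cost at most $R/6$ such that, for $T$ restricted to $Z'\times X'$, the columns satisfy $T\prec_0a$ and the rows satisfy $T\prec_0d$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:four}(B)}

Apply Lemma~\ref{lem:prune}, and rename the pruned groups $X_v$, $Z_w$, $X$, $Z$.
Let $\sigma=R/36$.
Below, $\mu$ ranges over the two integers $\lambda$ and $\lambda+p$.
For both, $a+\mu b=\pi_4(v)$ and $c+\mu d=\pi_4(w)$.

\emph{1) Two applications of Lemma~\ref{lem:slopes}:}
Let $\Gamma\subseteq\widehat Z$ be the sum of the images of $X$ under $T_0$ and $T_4$.
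In $\widehat Z/\Gamma$, the columns satisfy
\[
T_1-T\prec_0a,\qquad T_2\prec_0b,
\]
and their sum is $-T_3\prec_0a+b$.
By Lemma~\ref{lem:slopes}, the columns of
\[
A_\mu=(T_1-T)+\mu T_2
\]
satisfy $A_\mu\prec_\sigma\pi_4(v)$ in $\widehat Z/\Gamma$.

Similarly, let $\Gamma'\subseteq\widehat X$ be the sum of the images of $Z$ under $T_0$ and $T_4$.
In $\widehat X/\Gamma'$, the rows satisfy $T_1\prec_0c$ and $T_2-T\prec_0d$, and their sum is $-T_3\prec_0c+d$.
So the rows of
\[
B_\mu=T_1+\mu(T_2-T)
\]
satisfy $B_\mu\prec_\sigma\pi_4(w)$ in $\widehat X/\Gamma'$.
Note that
\begin{equation}\label{eq:diff}
A_\mu-B_\mu=(\mu-1)T.
\end{equation}

\emph{2) Subgroups on which $T$ has small rank:}
Let $X^1_v\subseteq X_v$ be the subgroup that both forms $A_\mu$ map into the corresponding members of their lists.
Then $\E_v\cs{X_v}{X^1_v}\le2\sigma$.
For $u\in G$, let $F_u=\bigoplus_{\pi_4(v)=u}X^1_v$.
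Let $K_u$ be the subgroup of all $x\in F_u$ with
\[
T_4(\cdot,x)=0\quad\text{and}\quad A_\mu(\cdot,x)\in\Gamma\ \text{ for both }\mu.
\]
The quotient $F_u/K_u$ embeds in the product of three listed subgroups indexed by $u$: one from (F2) and two from step 1.
Hence
\begin{equation}\label{eq:FK}
\E_u\cs{F_u}{K_u}=O(1).
\end{equation}
Put $K=\bigoplus_uK_u\subseteq X$.
Define $Z^1_w$ and $J\subseteq Z$ in the same way from the rows.
Thus every $z\in J$ has $T_4(z,\cdot)=0$ and $B_\mu(z,\cdot)\in\Gamma'$.

Let $z\in J$ and $x\in K$ satisfy $T_0(z,\cdot)=0$ and $T_0(\cdot,x)=0$.
Every element of $\Gamma$ vanishes at $z$, so $A_\mu(z,x)=0$.
Every element of $\Gamma'$ vanishes at $x$, so $B_\mu(z,x)=0$.
By \eqref{eq:diff}, both $\lambda-1$ and $\lambda-1+p$ annihilate $T(z,x)$.
These integers are coprime, so $T(z,x)=0$.
Each of the two conditions involving $T_0$ lowers the rank by at most $\rk T_0(Z,X)$.
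By (F1),
\begin{equation}\label{eq:small}
\rk T(J,K)\le16D/m.
\end{equation}

\emph{3) These subgroups capture the rank of $T$:}
Consider the columns of $T$ on the groups $X^1_v$, modulo the image of $K$ in $\widehat Z$ under $T$.
By \eqref{eq:FK} they satisfy $T\prec_0a+\lambda b$, the list being the images of the $F_u$.
They also satisfy $T\prec_0a$.
As $a$ and $a+\lambda b$ are independent, Lemma~\ref{lem:meet} gives $T\prec_\sigma\emptyset$.
So there are subgroups $X^2_v\subseteq X^1_v$ with $\E_v\cs{X^1_v}{X^2_v}\le\sigma$ such that the image of $X^2=\bigoplus_vX^2_v$ has size $O(1)$ modulo the image of $K$.
In the same way we obtain $Z^2_w\subseteq Z^1_w$, at cost at most $\sigma$, such that the image of $Z^2$ in $\widehat X$ has size $O(1)$ modulo the image of $J$.
With \eqref{eq:small},
\begin{align*}
\rk T(Z^2,X^2)&\le\rk T(Z^2,K)+O(1)\\
&\le\rk T(J,K)+O(1)\le\frac{16D}{m}+O(1).
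\end{align*}

\emph{4) The contradiction:}
The total cost of our prunings is at most $R/6+6\sigma=R/3$.
Lemma~\ref{lem:rank} gives $\rk T(Z^2,X^2)\ge DR/2=20D/m$.
Thus $4D/m=O(1)$, where the bound depends only on $m$.
This is false when $D$ is sufficiently large in terms of $m$, which proves (B).\qed

\section{Conclusion}\label{sec:conc}

We have measured the nonlinearity of a network code by the number of nodes at which it occurs.
Three nonlinear nodes never raise the capacity, while four can raise it by any factor, even against codes over arbitrary finite Abelian groups.
Our construction needs a prime that grows with the gap.
We do not know whether four nonlinear nodes can give an unbounded gain when the other nodes are linear over one fixed prime field, such as $\F_2$.
We also leave open how fast the gain from four nonlinear nodes can grow with the size of the network.

\appendix

\section*{I. Proof of Lemma~\ref{lem:meet}}

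We begin with a standard sampling bound.

\begin{lemma}\label{lem:sample}
If $S_0,\dots,S_k$ are independent, identically distributed subgroups of a group $Y$, then $\E\cs{S_0}{S_1+\dots+S_k}\le\sz{Y}/k$.
\end{lemma}

\begin{proof}
The numbers $\E\cs{S_0}{S_1+\dots+S_i}$, for $0\le i\le k$, are nonincreasing.
They are the successive increments of $\E\sz{S_1+\dots+S_i}$, so their sum is at most $\sz{Y}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:meet}]
Let $L$ and $L'$ be the lists for $\alpha$ and $\beta$.
By \eqref{eq:tri},
\[
\E\cs{\im f_\xi}{L(\alpha)\cap L'(\beta)}\le\eta+\eta'.
\]
For each value $u$ of $\gamma$, draw $\alpha_{u,1},\dots,\alpha_{u,k}$ from the law of $\alpha$ given $\gamma=u$, independently of each other and of $\xi$.
Put $L''(u)=\sum_iL(\alpha_{u,i})$.
Given $\gamma$ and $\beta$, the groups $L(\alpha)\cap L'(\beta)$ and $L(\alpha_{\gamma,i})\cap L'(\beta)$, $i\in[k]$, are independent and identically distributed subgroups of $L'(\beta)$.
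By Lemma~\ref{lem:sample},
\[
\E\cs{L(\alpha)\cap L'(\beta)}{L''(\gamma)}\le\E\sz{L'(\beta)}/k.
\]
Also $\E\sz{L''(\gamma)}\le k\,\E\sz{L(\alpha)}$.
By Markov's inequality, we can fix the draws so that both bounds hold up to a factor of $3$.
Choose $k=O(1)$ with $3\,\E\sz{L'(\beta)}/k\le\sigma$, and apply \eqref{eq:tri}.
\end{proof}

\section*{II. Proof of Lemma~\ref{lem:slopes}}

The proof uses random shifts in the spirit of the self-correction argument of Blum, Luby and Rubinfeld \cite{BLR}.
Let $\tau=\sigma/(6\mu+4)$.
By adding the three given lists, we may assume that one list $L(u)$, $u\in G$, serves for all three hypotheses.

\emph{1) Shifting along a line:}
Draw independent uniform $h_1,\dots,h_k\in G$, and put
\[
L^+(u)=L(u)+\sum_{i=1}^k\bigl(L(u+h_i)+L(u-h_i)\bigr).
\]
For every choice of the $h_i$, the average size of $L^+$ is at most $2k+1$ times that of $L$.

Let $(a,b,r)$ be uniform on $G^3$.
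Given $a+b$ and $r$, the pair $(a,b)$ and the pairs $(a+r+h_i,\,b-r-h_i)$, $i\in[k]$, are independent and uniform among the pairs with sum $a+b$.
The images of $f+g$ at these pairs are subgroups of $L(a+b)$.
The last $k$ images lie in $L^+(a+r)+L^+(b-r)$.
By Lemma~\ref{lem:sample}, for a suitable $k=O(1)$ we can fix the $h_i$ so that
\begin{equation}\label{eq:shift}
\E\cs{\im(f+g)_{a,b}}{L^+(a+r)+L^+(b-r)}\le\tau.
\end{equation}

\emph{2) Auxiliary maps:}
Let $\xi=(a,b,a',b')$ be uniform on $G^4$.
Define
\[
r_*=b-b',\qquad r_i=a'-a-i\,r_*\quad(0\le i\le\mu).
\]
For each $i$, the tuple $(a,b,r_i,r_*)$ is uniform on $G^4$.
Also $r_i=r_{i+1}+r_*$ for $i<\mu$.
Let $Q_\xi$ be the group of tuples $(x,z_*,z_0,\dots,z_\mu)\in X_{a,b}\times Y^{\mu+2}$ such that, for every $\iota\in\{*,0,\dots,\mu\}$,
\begin{equation}\label{eq:Q}
\begin{aligned}
f_{a,b}(x)+z_\iota&\in L^+(a+r_\iota),\\
g_{a,b}(x)-z_\iota&\in L^+(b-r_\iota).
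\end{aligned}
\end{equation}
An element $x$ extends to such a tuple if and only if $(f+g)_{a,b}(x)\in L^+(a+r_\iota)+L^+(b-r_\iota)$ for every $\iota$.
By \eqref{eq:shift}, the projection $X'_\xi$ of $Q_\xi$ to $X_{a,b}$ satisfies
\begin{equation}\label{eq:proj}
\E\cs{X_{a,b}}{X'_\xi}\le(\mu+2)\tau.
\end{equation}

Regard $f$, $g$ and the $z_\iota$ as homomorphisms $Q_\xi\to Y$.
The first line of \eqref{eq:Q} gives $z_\iota\prec_0(a,r_\iota)$, and the second gives $z_\iota\prec_0(b,r_\iota)$.
By Lemma~\ref{lem:meet},
\begin{equation}\label{eq:z}
z_\iota\prec_\tau r_\iota.
\end{equation}

\emph{3) The auxiliary maps are nearly additive:}
For $0\le i<\mu$, let $e_i=z_i-z_{i+1}-z_*$.
Subtracting instances of \eqref{eq:Q} gives
\begin{align*}
z_i-z_{i+1}&\prec_0(a+r_{i+1},\,r_*),\\
z_i-z_{i+1}&\prec_0(b-r_{i+1},\,r_*).
\end{align*}
These two variables are conditionally independent given $r_*$.
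So $z_i-z_{i+1}\prec_\tau r_*$ by Lemma~\ref{lem:meet}, and $e_i\prec_{2\tau}r_*$ by \eqref{eq:z}.
Exchanging the roles of the indices $i+1$ and $*$ gives $e_i\prec_{2\tau}r_{i+1}$.
Since $r_*$ and $r_{i+1}$ are independent, Lemma~\ref{lem:meet} gives $e_i\prec_{5\tau}\emptyset$.

\emph{4) Conclusion:}
We have $\sum_ie_i=z_0-z_\mu-\mu z_*$.
Therefore, on $Q_\xi$,
\[
f+\mu g=(f+z_0)+\mu(g-z_*)-z_\mu-\sum_{i=0}^{\mu-1}e_i.
\]
By \eqref{eq:Q}, $f+z_0\prec_0a'$ and $g-z_*\prec_0b'$.
By \eqref{eq:z}, $z_\mu\prec_\tau r_\mu$, where $r_\mu=a'+\mu b'-(a+\mu b)$.
Thus $f+\mu g\prec_{(5\mu+1)\tau}(a+\mu b,a',b')$ on $Q_\xi$.
By \eqref{eq:proj}, the same holds on $X_{a,b}$ with error $(6\mu+3)\tau$.

We also have $f+\mu g\prec_0(a,b)$.
The variables $(a,b)$ and $(a+\mu b,a',b')$ are conditionally independent given $a+\mu b$.
One more application of Lemma~\ref{lem:meet} gives $f+\mu g\prec_{(6\mu+4)\tau}a+\mu b$.\qed

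\section*{III. Proof of Lemma~\ref{lem:prune}}

\emph{1) Choice of the pruning:}
Let $\theta=R/(24D)$.
Choose a pruning that minimizes the sum of its cost and $\theta\rk T(Z',X')$.
By (F1), the pruning that removes nothing has value at most $4D\theta=R/6$.
So the chosen pruning has cost at most $R/6$.

Let $N$ be any subgroup of $X'$, and consider replacing every $Z'_w$ by $\{z\in Z'_w:T(z,N)=0\}$.
The cost rises by $\E_w\rk T(Z'_w,N)$.
The rank falls by at least $\rk T(Z',N)$, because all remaining rows vanish on $N$.
By minimality,
\begin{equation}\label{eq:stable}
\E_w\rk T(Z'_w,N)\ge\theta\rk T(Z',N).
\end{equation}

Let $N(a)=\bigoplus_bX'_{(a,b)}$.
We show that $\E_a\rk T(Z',N(a))=O(1)$.
This is the claim for the columns, with the images of the $N(a)$ as the list.
The claim for the rows follows by exchanging $(X,v,a)$ with $(Z,w,d)$, since the pruning rule, (F1) and (F3) are symmetric under this exchange.

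\emph{2) The rank on a sample of rows:}
Let $k=D/4$.
For independent uniform $a,w_1,\dots,w_k$ and $0\le i\le k$, let
\[
\rho_i=\E\rk T\bigl(Z'_{w_1}+\dots+Z'_{w_i},\,N(a)\bigr).
\]
We claim that $\rho_k\le17$.
Let $\rho^\circ$ be the expectation defining $\rho_k$, conditioned on the second components $d_1,\dots,d_k$ of the $w_i$ being linearly independent.
In a space of dimension at least $3D/4$, a sample of $k$ independent uniform vectors is linearly dependent with probability at most $\nu=p^{-D/2}$.
Hence $\rho_k\le\rho^\circ+4D\nu$ by (F1).

To bound $\rho^\circ$, draw independent uniform $a_1,\dots,a_k\in G$.
For each $s\in[k]$, draw $w_{s,1},\dots,w_{s,k}$ independently and uniformly among the pairs $(c,d)$ with $d$ orthogonal to $a_1,\dots,a_{s-1}$.
Let $Z^{(s)}=\sum_iZ'_{w_{s,i}}$.
By (F3), $T(Z^{(s)},N(a_{s'}))=0$ for $s'<s$.
So adding $N(a_s)$ to $N(a_1)+\dots+N(a_{s-1})$ increases the size of the image in $\widehat{Z'}$ by at least $\rk T(Z^{(s)},N(a_s))$.
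By (F1),
\begin{equation}\label{eq:triangular}
\sum_{s=1}^k\rk T\bigl(Z^{(s)},N(a_s)\bigr)\le4D.
\end{equation}

Fix $s$.
The tuple of second components of $w_{s,1},\dots,w_{s,k}$ has a law that is invariant under ${\rm GL}_D(\F_p)$, and it is linearly independent with probability at least $1-\nu$.
Conditioned on that event, it is uniform among linearly independent tuples.
The first components and $a_s$ are jointly uniform and independent of this tuple.
So each term of \eqref{eq:triangular} has expectation at least $(1-\nu)\rho^\circ$.
As $p>16$ and $D\ge8$,
\[
\rho_k\le\frac{16}{1-\nu}+4D\nu\le17.
\]

\emph{3) From the sample to all rows:}
Since $0=\rho_0\le\dots\le\rho_k\le17$, some $i<k$ has $\rho_{i+1}-\rho_i\le17/k$.
Let $N_i$ be the subgroup of $N(a)$ annihilated by $Z'_{w_1}+\dots+Z'_{w_i}$ under $T$.
Then $\E\cs{N(a)}{N_i}=\rho_i\le17$.
As $w_{i+1}$ is independent of $N_i$, \eqref{eq:stable} gives
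\[
\rho_{i+1}-\rho_i=\E\rk T(Z'_{w_{i+1}},N_i)\ge\theta\,\E\rk T(Z',N_i).
\]
Using $k\theta=R/96$, we conclude that
\[
\E_a\rk T(Z',N(a))\le17+\frac{17}{k\theta}=17+\frac{1632}{R}.
\]
This bound depends only on $m$.\qed

\end{document}
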